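# Range-Free Private Mechanism Design via Prior-Independent Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a near-optimal single-item auction can be learned under *pure* differential privacy (DP) by a seller who does not know the scale of the values. With one bidder this is impossible, by the packing argument that forces pure-DP estimators to assume a bounded range. We show that competition removes the obstacle. Consider $k\ge2$ independent regular bidders whose two largest medians are within a factor $\Gamma$. A polynomial-time $\epsilon_p$-DP algorithm learns a $(1-\epsilon)$-optimal auction from $O(\epsilon_p^{-1}\log\log\Gamma)+\widetilde O(k/\epsilon^3+k/(\epsilon^2\epsilon_p))$ samples, whatever the scale. All three terms are necessary.

More generally, suppose the seller knows only that the vector of medians lies in a set $S$. Let $\rho(S)$ be the best fraction of the optimal revenue that can be guaranteed without data. We prove that pure-DP learning is possible if and only if $\rho(S)>0$, and that its sample complexity is $(1+o(1))\,\epsilon_p^{-1}\ln(1/\rho(S))$ as $\rho(S)\to0$. The learner publishes only a hash of the scale, which the auction decodes for each bidder from her competitors' bids.

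## 1 Introduction

An auction fitted to past bids can reveal those bids. Yang, Xiao, Kumar and Morgenstern (2025) showed how to fit Myerson's auction efficiently under pure DP, including for unbounded $\eta$-strongly regular distributions. Their algorithm for the unbounded case first estimates the optimal revenue and then truncates. The guarantee is additive, and the analysis treats the optimal revenue and an upper quantile of each bidder as constants. Thus the support is unbounded, but the order of magnitude is fixed. We study what happens when the order of magnitude is unknown as well.

**Pure Privacy and Scale.** A pure-DP algorithm cannot estimate an unbounded scale from a bounded number of samples (Hardt and Talwar, 2010; Karwa and Vadhan, 2018). Any two of its output distributions are within a factor $e^{n\epsilon_p}$, so it cannot concentrate on each of infinitely many disjoint answers. The usual remedies are a known range, approximate DP, or public data. Myerson's auction has reserve prices, so it appears to need one of these remedies too. However, one auction can be near-optimal at infinitely many scales, because the price it offers a bidder may depend on the other bids.

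**Notations.** A sample is a profile $v\sim\mathbf D=D_1\times\dots\times D_k$. We write $\mathrm{Rev}(M,\mathbf D)$ for expected revenue, $\mathrm{OPT}(\mathbf D)$ for its supremum over truthful auctions, and $\lg$ for $\log_2$. Throughout, $\epsilon\le2^{-10}$, $\delta\le1/5$, $\epsilon_p\le1$, and $\gamma\in(0,1]$ is an arbitrary constant. We set
$$n_0:=\frac{k}{\epsilon^3}+\frac{k}{\epsilon^2\epsilon_p}.$$
The symbol $\widetilde O$ hides dependence on $\gamma$ and polylogarithmic factors in $k,1/\epsilon,1/\epsilon_p,1/\delta$. It hides nothing that depends on $\mathbf D$, $\Gamma$ or $S$.

### 1.1 Results

**Problem 1.1 (Private Auction at an Unknown Scale).** For nonempty $S\subseteq(0,\infty)^k$, let $\mathcal F(S)$ contain all products of regular distributions whose vector of medians lies in $S$. Find the least number $n^*(S)$ of samples from which an $\epsilon_p$-DP algorithm outputs a truthful auction $M$ such that, for every $\mathbf D\in\mathcal F(S)$, with probability $1-\delta$,
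$$\mathrm{Rev}(M,\mathbf D)\ge(1-\epsilon)\,\mathrm{OPT}(\mathbf D).$$

**Insight.** Take two i.i.d. bidders with optimal reserve $r$, and a large number $\Lambda$. Instead of $r$, publish the ladder $\{r\Lambda^j:j\in\mathbb Z\}$. Ladders form a compact set, so they can be learned with pure DP. At auction time, the reserve for each bidder is the rung nearest to her competitor's bid. This is truthful, and it almost always selects the correct rung.

Our first theorem carries this out for non-identical bidders. Let $S_\Gamma$ be the set of vectors whose two largest entries have ratio at most $\Gamma$. This set is invariant under scaling and places no lower bound on the other entries.

**Theorem 1.2 (Comparable Bidders).** *For $k\ge2$ and $\Gamma\ge3$,*
$$\max\Big\{\frac{\ln\ln\Gamma-4}{\epsilon_p},\ \Omega(n_0)\Big\}\ \le\ n^*(S_\Gamma)\ \le\ (1+\gamma)\frac{\ln\ln\Gamma}{\epsilon_p}+\widetilde O(n_0).$$
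*The upper bound is attained in polynomial time.*

For comparison, consider the bound that Yang et al. state for unbounded distributions. For additive error $\epsilon$ and total privacy $\epsilon_p$, it requires $\widetilde O(k^8/\epsilon^4+k^4/(\epsilon\epsilon_p)^{4/3})$ samples, at a fixed scale and under strong regularity.

Our second theorem treats every $S$. Define the best *prior-independent* guarantee
$$\rho(S):=\sup_{M\text{ truthful}}\ \inf_{\mathbf D\in\mathcal F(S)}\frac{\mathrm{Rev}(M,\mathbf D)}{\mathrm{OPT}(\mathbf D)}.$$

**Theorem 1.3 (Pure Privacy and Prior Independence).** *For every $k\ge1$ and every $S$,*
$$\frac1{\epsilon_p}\ln\frac1{2\rho(S)}\ \le\ n^*(S)\ \le\ \frac{1+\gamma}{\epsilon_p}\ln\frac1{\rho(S)}+\widetilde O(n_0).$$
*In particular, $n^*(S)$ is finite if and only if $\rho(S)>0$.*

Thus any positive guarantee without data, however small, can be boosted to near-optimality under pure DP. The leading constant in the cost of doing so is exactly one. We make no claim about running time for general $S$.

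### 1.2 Prior Work

**DP Mechanism Design.** The area begins with McSherry and Talwar (2007). Huang et al. (2018) learn reserve prices privately for bounded values. Di Gregorio et al. (2026) study private learning in bilateral trade on $[0,1]^2$. The closest work is Yang et al. (2025).

**Learned and Prior-Independent Auctions.** Without privacy, regular bidders require $\widetilde\Theta(k/\epsilon^3)$ samples (Guo et al., 2019). Using one bid to price another is the basic device of prior-independent auctions (Bulow and Klemperer, 1996; Dhangwatnotai et al., 2015). Making estimates from different sets of bids agree goes back to Goldberg and Hartline (2003).

**Pure-DP Learning.** Beimel et al. (2019) and Feldman and Xiao (2015) characterize pure-DP classification by probabilistic representations and one-way communication. Theorem 1.3 is in that spirit, and its lower bound is the standard group-privacy argument. Bie et al. (2022) remove range assumptions using a few public training samples; our learner has none. Sending a hash or residue to a decoder with side information is classical (Slepian and Wolf, 1973), and is used in distributed estimation (Davies et al., 2021).

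### 1.3 Contributions

**Pure Privacy without a Range.** To our knowledge, we give the first pure-DP learner of near-optimal auctions whose sample size is independent of the scale of the values.

**A Characterization.** We turn any prior-independent auction into a short list of candidate scales, and any such list into a private learner. The resulting auction stays truthful and feasible even when different bidders are assigned different scales.

**Tightness.** Theorem 1.2 is tight in $\Gamma$, and up to logarithmic factors in $k$, $\epsilon$ and $\epsilon_p$. Appendix A shows that Theorem 1.3 fails without regularity, and also fails for families not specified through medians.

## 2 Preliminaries

### 2.1 Mechanism Design Basics

An auction has allocations $x_i(b)\ge0$ with $\sum_ix_i(b)\le1$, and payments $p_i(b)\ge0$. It is *truthful* if it is dominant-strategy incentive compatible and individually rational, in expectation over its coins. For fixed $b_{-i}$, a truthful auction is equivalent for bidder $i$ to a random posted price in $[0,\infty]$, with some rule for ties (Myerson, 1981). In particular, $p_i$ is nondecreasing in $b_i$.

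A *threshold auction* consists of functions $\tau_i(b_{-i})\in[0,\infty]$ such that at most one bidder ever has $b_i\ge\tau_i(b_{-i})$. That bidder wins and pays her threshold. Such auctions are truthful.

**Lemma 2.1 (Payment Budget).** *Every truthful auction satisfies $\sum_{c\in\mathbb Z}2^{-c}p_i(2^c,b_{-i})\le2$.*

*Proof.* A price $z\in(0,\infty)$ contributes at most $z\sum_{c:2^c\ge z}2^{-c}\le2$. ∎

Write $\mathbf D\succeq\mathbf D'$ for coordinatewise stochastic dominance. If $\mathbf D'$ has finite support, let $M_{\mathbf D'}$ be Myerson's auction for it, with bids rounded down to the support and ties broken by index. It is a threshold auction, computable in polynomial time, whose finite thresholds are support points.

**Lemma 2.2 (Revenue Monotonicity; Devanur et al., 2016).** *Let $\mathbf D\succeq\mathbf D'$ be bounded product distributions. Then $\mathrm{OPT}(\mathbf D)\ge\mathrm{OPT}(\mathbf D')$. If both have finite support, then $\mathrm{Rev}(M_{\mathbf D'},\mathbf D)\ge\mathrm{OPT}(\mathbf D')$.*

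### 2.2 Differential Privacy Basics

An algorithm $\mathcal A$ is *$\epsilon_p$-DP* if replacing one entire profile changes the probability of any output event by a factor of at most $e^{\epsilon_p}$. We use the Laplace mechanism, the exponential mechanism and post-processing (Dwork and Roth, 2014). By group privacy, for any two datasets $V,V'$ of size $n$ and any function $Q\ge0$,
$$\mathbb E\,Q(\mathcal A(V))\le e^{n\epsilon_p}\,\mathbb E\,Q(\mathcal A(V')).\tag{1}$$

### 2.3 Medians of Regular Distributions

For a random variable $Y\ge0$, let $y(q)=\sup\{z:\Pr[Y\ge z]\ge q\}$. Its median is $y(1/2)$. It is *regular* if the revenue curve $q\,y(q)$ is concave and not identically zero on $(0,1)$. This includes point masses and all continuous $\eta$-strongly regular distributions.

Let $s_i$ be the median of $v_i$, let $s_{\max}=\max_is_i$, and let $\mu$ be the median of $\max_iv_i$. Appendix B proves the following.

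**Lemma 2.3 (Medians).** *Let $\mathbf D$ be a product of regular distributions and let $\lambda>1$.*

*(a) If $Y$ is some $v_i$ or $\max_iv_i$, with median $s$, then $\Pr[Y\ge\lambda s]$ and $\Pr[Y<s/\lambda]$ are each at most $1/(1+\lambda)$.*

*(b) $s_{\max}\le\mu\le2ks_{\max}$ and $\mu/2\le\mathrm{OPT}(\mathbf D)\le2\mu$.*

*(c) Capping all values at $\lambda\mu$ lowers the optimal revenue by at most $3\mu/\lambda$.*

Set $K=2k/\epsilon^2$. By (a), with probability at least $1-\epsilon^2$,
$$s_j/K\le v_j\le Ks_j\quad\text{for all }j.\tag{2}$$

## 3 Private Myerson's Auction without a Range

This section reduces private learning to listing candidate scales. Let $J(\mathbf D)=\{c\in\mathbb Z:|c-\lg\mu|\le7\}$.

**Definition 3.1 (Locator).** A *locator of size $N$* assigns to each $i$ and $b_{-i}$ a set $L_i(b_{-i})$ of at most $N$ integers. It *locates* $\mathbf D$ if, with probability at least $1-\epsilon^2$ over $v\sim\mathbf D$, we have $J(\mathbf D)\subseteq L_i(v_{-i})$ for all $i$.

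A locator is fixed before any data are seen.

### 3.1 Private Myerson from a Locator

The algorithm has three components. The first is a learner for a known scale, proved in Appendix C.

**Lemma 3.2 (Unit Scale).** *There is a polynomial-time $\epsilon_p$-DP algorithm UNIT that takes $n_3=\widetilde O(n_0)$ profiles and always outputs a threshold auction with thresholds in $[\epsilon,1/\epsilon]\cup\{\infty\}$. If $\mathbf D$ is regular with $\mu\in[2^{-7},2^7]$, this auction earns $(1-O(\epsilon))\mathrm{OPT}(\mathbf D)$ with probability $1-O(\delta)$.*

The second component releases a label on which all samples agree. The usual exponential mechanism would lose a factor of two in the leading term, so we use weights with two slopes.

**Lemma 3.3 (Voting).** *For $\beta\in(0,1/2]$, there is an $\epsilon_p$-DP algorithm VOTE that maps*
$$n_2=\Big\lceil\epsilon_p^{-1}\Big((1+2\beta)\ln N'+\beta^{-1}\ln\tfrac1{\beta\delta}\Big)\Big\rceil$$
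*votes, each for one of $N'$ labels, to a label. If the votes are unanimous, it returns their label with probability at least $1-\delta$.*

*Proof.* Let $a=\max\{0,\ln(\beta N')\}$. Let $\psi$ be continuous with $\psi(0)=0$, with slope $(1-\beta)\epsilon_p$ until it reaches $a$, and with slope $\beta\epsilon_p$ afterwards. Give a label with $t$ votes the weight $e^{\psi(t)}$, and sample in proportion to weight. The total weight $Z$ is at least $N'$.

Increase one count $t$ continuously. Then $(\ln Z)'=\psi'(t)e^{\psi(t)}/Z\le\beta\epsilon_p$. On the first piece this holds because $e^{\psi(t)}\le\beta N'$, and on the second because $e^{\psi(t)}\le Z$. So adding a vote multiplies $Z$ by a factor in $[1,e^{\beta\epsilon_p}]$, and each weight by a factor in $[1,e^{(1-\beta)\epsilon_p}]$. Two neighboring inputs each add one vote to a common input. Their output probabilities are therefore within a factor $e^{\epsilon_p}$.

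For accuracy, $a/(1-\beta)\le(1+2\beta)\ln N'$ and $\ln(N'/\delta)-a\le\ln\frac1{\beta\delta}$. Hence a unanimous label has weight at least $N'/\delta$, while all others have weight one. ∎

The third component combines scaled copies of an auction. Truthfulness requires that bidder $i$'s scale be computed without her bid. Different bidders may therefore receive different scales, and we must avoid selling the item twice.

**Lemma 3.4 (Gluing).** *Let $M$ be a threshold auction with all thresholds $\tau_i\ge\epsilon$. Let $2^W>\epsilon^{-3}$, and let each $d_i(b_{-i})$ be an arbitrary function with values in $(r+W\mathbb Z)\cup\{\bot\}$. Define*
$$\tau_i^*(b_{-i})=\begin{cases}2^c\,\tau_i(2^{-c}b_{-i})&\text{if }c=d_i(b_{-i})\ne\bot\text{ and }b_j\le2^c/\epsilon^2\text{ for all }j\ne i,\\ \infty&\text{otherwise.}\end{cases}$$
*Then $\tau^*$ is a threshold auction.*

*Proof.* Suppose bidders $i\ne j$ both meet their thresholds, with scales $c_i$ and $c_j$. Then $\epsilon2^{c_i}\le b_i\le2^{c_j}/\epsilon^2$, and likewise with $i$ and $j$ exchanged. So $|c_i-c_j|<W$, which forces $c_i=c_j$. Both bidders then win in $M$ at the profile $2^{-c_i}b$, a contradiction. ∎

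Let $\ell(v)=\lfloor\lg\max_iv_i\rfloor$, with $\ell(0)=0$. For a large absolute constant $C$, set
$$N'=\Big\lceil\frac{kN}{\epsilon^2\delta}\Big\rceil,\quad\beta=\frac\gamma4,\quad W=2\Big\lceil\lg\frac{n_2+n_3}{\epsilon^2\delta}\Big\rceil+20,\quad n_1=\Big\lceil\frac C{\epsilon_p}\ln\frac W\delta\Big\rceil.$$

**Algorithm 1** DP Myerson, Unknown Scale

*Input:* disjoint batches $V_1,V_2,V_3$ of sizes $n_1,n_2,n_3$, and a locator $L$ of size $N$.

1. Choose a residue $r$ modulo $W$ by the $\epsilon_p$-DP exponential mechanism with score $|\{v\in V_1:\ell(v)\equiv r\}|$.
2. For each $v\in V_2\cup V_3$, let $c(v)$ be the element of $r+W\mathbb Z$ nearest to $\ell(v)$, breaking ties downward.
3. Draw a uniformly random function $H:\mathbb Z\to[N']$. Run VOTE on $(H(c(v)))_{v\in V_2}$ to obtain $y$.
4. Run UNIT on $(2^{-c(v)}v)_{v\in V_3}$ to obtain $M$.
5. Let $d_i(b_{-i})$ be the element $c\in L_i(b_{-i})$ with $c\equiv r$ and $H(c)=y$ if there is exactly one, and $\bot$ otherwise.
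6. Return the auction $\tau^*$ of Lemma 3.4.

### 3.2 Revenue Optimality and Running Time

**Theorem 3.5 (Revenue Guarantee of Algorithm 1).** *Algorithm 1 is $\epsilon_p$-DP, always returns a truthful auction, and uses $(1+\gamma)\epsilon_p^{-1}\ln N+\widetilde O(n_0)$ samples. If $L$ locates a regular $\mathbf D$, the auction earns $(1-O(\epsilon))\mathrm{OPT}(\mathbf D)$ with probability $1-O(\delta)$.*

*Proof.* **Privacy Guarantee.** Step 1 is $\epsilon_p$-DP in $V_1$. For fixed $r$ and $H$, each profile in $V_2$ or $V_3$ affects one input of VOTE or UNIT. The batches are disjoint, so $(r,H,y,M)$ is $\epsilon_p$-DP. The output is a function of this tuple, and it is truthful by Lemma 3.4.

**Sample Size.** We have $n_2\le(1+\gamma/2)\epsilon_p^{-1}\ln N+\widetilde O(1/\epsilon_p)$. Since $\ln W$ grows only triply logarithmically in $N$, we also have $n_1\le(\gamma/2)\epsilon_p^{-1}\ln N+\widetilde O(1/\epsilon_p)$.

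**The Residue.** By Lemma 2.3(a), $\max_iv_i\in[\mu/2,2\mu)$ with probability at least $1/3$. On this event $\ell(v)$ takes at most three values, so some residue has probability at least $1/9$. On the other hand,
$$\Pr[\ell(v)\notin J(\mathbf D)]\le\tfrac1{129}+\tfrac1{65}<\tfrac1{40}.$$
By Hoeffding's inequality, with probability $1-\delta$ some residue scores at least $n_1/10$, and each residue not represented in $J(\mathbf D)$ scores at most $n_1/30$. Step 1 then picks an unrepresented residue with probability at most $We^{-\epsilon_pn_1/30}\le\delta$. From now on, fix $r$ and $c^*\in J(\mathbf D)$ with $c^*\equiv r$.

**The Samples Agree.** We have $c(v)=c^*$ whenever $|\lg\max_iv_i-\lg\mu|\le W/2-9$. For a given sample this fails with probability at most $2^{10-W/2}\le\delta/(n_2+n_3)$. So with probability $1-\delta$, all votes equal $H(c^*)$, and the input of UNIT coincides with the i.i.d. sample $(2^{-c^*}v)_{v\in V_3}$.

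Let $M^*$ be $M$ scaled by $2^{c^*}$. By Lemmas 3.2 and 3.3, with probability $1-O(\delta)$ we have $y=H(c^*)$ and
$$\mathrm{Rev}(M^*,\mathbf D)\ge(1-O(\epsilon))\mathrm{OPT}(\mathbf D).$$

**The Auction Decodes Correctly.** Call a fresh profile $v$ *colliding* if some $L_i(v_{-i})$ contains a $c\ne c^*$ with $H(c)=H(c^*)$. The function $H$ is independent of $c^*$, so each profile collides with probability at most $kN/N'\le\epsilon^2\delta$. By Markov's inequality, with probability $1-\delta$ over $H$, the colliding profiles have $\mathbf D$-measure at most $\epsilon^2$.

The returned auction has the same outcome as $M^*$ unless $v$ collides, the locator fails, or $\max_iv_i>2^{c^*}/\epsilon^2$. These events have total probability $O(\epsilon^2)$. Since $M^*$ never collects more than $2^{c^*}/\epsilon$, the additional loss is $O(\epsilon)2^{c^*}$. By Lemma 2.3(b), this is $O(\epsilon)\mathrm{OPT}(\mathbf D)$. ∎

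*Proof of the upper bound in Theorem 1.2.* Define
$$L_i^\Gamma(b_{-i})=\Big\{c\in\mathbb Z:\ \big|c-\lg\max_{j\ne i}b_j\big|\le\lg(2kK\Gamma)+7\Big\},$$
which is empty if no other bid is positive. Suppose that (2) holds and $\max_{j\ne i}s_j\ge s_{\max}/\Gamma$. Then $\max_{j\ne i}v_j\in[s_{\max}/(K\Gamma),Ks_{\max}]$, so Lemma 2.3(b) gives
$$J(\mathbf D)\subseteq L_i^\Gamma(v_{-i}).\tag{3}$$
For $s\in S_\Gamma$ this applies to every $i$. The lists have size $N=O(\log(k\Gamma/\epsilon))$, so $\ln N\le\ln\ln\Gamma+\widetilde O(1)$. Apply Theorem 3.5 with $\epsilon$ and $\delta$ divided by a constant.

For running time, we count real arithmetic, rounding, logarithms, exponentials and sampling at unit cost. Each list is an interval of at most $N$ integers, so we may take $H(c)=c\bmod N$. This has no collisions within a list and decodes in constant time. VOTE is efficient because all labels without votes have the same weight. The remaining steps are polynomial in the sample size. ∎

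## 4 Generalization to Arbitrary Sets of Medians

A competitor can reveal the scale without being comparable. For example, let $S=\{(s^2,s):s\ge1\}$. By Lemma 2.3, offering bidder 1 the price $b_2^2/4$ earns at least $s^2/96$, while $\mathrm{OPT}\le8s^2$. So $\rho(S)>0$, although the ratio of the medians is unbounded.

We now extract a locator from the payment rule of any prior-independent auction. The difficulty is that such an auction may succeed only on a $\rho$ fraction of bid profiles, whereas a locator must succeed on almost all of them. We resolve this by averaging the payment rule over a large box determined by the observed bids.

Let $\mathbf U_s$ be the product of the uniform distributions on $[0,2s_i]$. It is regular with median vector $s$.

**Theorem 4.1 (Locators from Auctions).** *For every truthful $M_0$ and every $\rho\in(0,1]$, there is a locator with*
$$\ln N\le\ln(1/\rho)+O(k\log(k/\epsilon))$$
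*that locates every regular $\mathbf D$ whose median vector $s$ satisfies $\mathrm{Rev}(M_0,\mathbf U_s)\ge\rho\,\mathrm{OPT}(\mathbf U_s)$.*

*Proof.* **Construction.** Let $p$ be the payment rule of $M_0$. Given $b_{-i}$, draw independent $u_j$ uniformly from $[0,2Kb_j]$ for $j\ne i$. Call an integer $a$ *heavy* if
$$2^{-a}\,\mathbb E\,p_i(2^a,u_{-i})\ge\rho K^{-2k}/16.$$
By Lemma 2.1, at most $32K^{2k}/\rho$ integers are heavy. Let $L_i(b_{-i})$ consist of $L_i^{8/\rho}(b_{-i})$ and all integers within $\lg(2k)+9$ of a heavy integer. Its size is $O(K^{2k}\lg(2k)/\rho)$, as required.

**Correctness.** Assume (2), take $b=v$, and fix $i$. If some $j\ne i$ has $s_j\ge\rho s_{\max}/8$, then (3) applies with $\Gamma=8/\rho$.

Otherwise $s_i=s_{\max}$, and under $\mathbf U_s$ all other values are at most $\rho s_i/4$. Since there is one item, the other bidders together pay at most $\rho s_i/4$. Also $\mathrm{OPT}(\mathbf U_s)\ge s_i/2$. Hence bidder $i$ pays at least $\rho s_i/4$ in expectation under $\mathbf U_s$.

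Choose the integer $a$ with $2s_i\le2^a<4s_i$. Raising her bid to $2^a$ cannot lower her payment, so her expected payment at that bid is at least $\rho2^a/16$.

By (2), the interval $[0,2Kv_j]$ contains $[0,2s_j]$ and is at most $K^2$ times as long. So with probability at least $K^{-2k}$, every $u_j$ lies in $[0,2s_j]$. Conditioned on this event, $u_{-i}$ is distributed as under $\mathbf U_s$. Payments are nonnegative, so $a$ is heavy.

Finally, $|a-\lg\mu|\le\lg(2k)+2$ by Lemma 2.3(b). Thus $J(\mathbf D)\subseteq L_i(v_{-i})$. ∎

*Proof of the upper bound in Theorem 1.3.* Assume $\rho(S)>0$, and choose $M_0$ with guarantee $\rho(S)/2$ on $\mathcal F(S)$. This family contains $\mathbf U_s$ for every $s\in S$. Apply Theorems 4.1 and 3.5, with $\epsilon$ and $\delta$ divided by a constant. The term $O(k\log(k/\epsilon)/\epsilon_p)$ is absorbed in $\widetilde O(n_0)$. ∎

## 5 Lower Bounds

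*Proof of the lower bound in Theorem 1.3.* Let $\mathcal A$ solve Problem 1.1 with $n$ samples. Fix any dataset $V_0$. Let $M_0$ draw an auction from $\mathcal A(V_0)$ and run it; this is truthful. For $\mathbf D\in\mathcal F(S)$, apply (1) with $Q=\mathrm{Rev}(\cdot,\mathbf D)$ and average over $V\sim\mathbf D^n$:
$$\mathrm{Rev}(M_0,\mathbf D)\ge e^{-n\epsilon_p}(1-\epsilon)(1-\delta)\,\mathrm{OPT}(\mathbf D).$$
Hence $\rho(S)\ge e^{-n\epsilon_p}/2$. ∎

**Lemma 5.1 (Dependence on $\Gamma$).** *For $k\ge2$, $\rho(S_\Gamma)\le16/\lg\Gamma$. For every $k\ge1$, $\rho((0,\infty)^k)=0$.*

*Proof.* For integers $c\ge0$, let $\mathbf D^c$ have $v_1$ uniform on $[0,2^c]$ and all other values uniform on $[0,1]$. Then $\mathrm{OPT}(\mathbf D^c)\ge2^c/4$, while any truthful auction earns at most $\mathbb E\,p_1(2^c,v_{-1})+1$. By Lemma 2.1, its approximation ratios sum to at most $16$ over all $c\ge0$. This gives the second claim. For the first, more than $\lg\Gamma$ of these instances lie in $\mathcal F(S_\Gamma)$. ∎

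It follows that $n^*(S_\Gamma)\ge(\ln\ln\Gamma-4)/\epsilon_p$. The same instances show that some restriction on the medians is unavoidable, even for uniform distributions. The next lemma, proved in Appendix D, completes Theorem 1.2.

**Lemma 5.2 (Dependence on $k$ and $\epsilon$).** *For $k\ge2$, $n^*(S_1)=\Omega(n_0)$.*

## 6 Conclusion

Under pure DP, a seller facing regular bidders does not need to know or publish the scale of the values. She needs only that each bidder's competitors narrow the scale down to a bounded list. The best prior-independent guarantee determines the length of that list, and its logarithm determines the cost in samples. Two directions remain open.

**Several Items.** Lemma 3.4 relies on a minimum price at each scale. It is not clear how to impose one on an optimal multi-item mechanism at small cost.

**Non-myopic Bidders.** The commitment mechanism of Yang et al. draws a price from a known range. A scale-free replacement would be needed to carry our results to their online setting.

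## A Remarks

Both examples below use one observation. Suppose $Q_c\ge0$, and $\sum_cQ_c(M)$ is bounded uniformly over truthful $M$. Then by (1), for any pure-DP learner with a fixed sample size, $\sup_V\mathbb E\,Q_c(\mathcal A(V))\to0$ as $c\to\infty$.

**Regularity Is Needed.** Let two bidders be i.i.d. uniform on $\{1,2^c\}$. The second-price auction earns at least a quarter of $\mathrm{OPT}$, and $\mathrm{OPT}\ge\frac34\,2^c$. Any auction earns at most $1+2^c(1+Q_c)/4$, where
$$Q_c=2^{-c}\big(p_1(2^c,1)+p_2(1,2^c)\big).$$
By Lemma 2.1, $\sum_cQ_c\le4$. So the expected ratio of any pure-DP learner is at most $1/3+o(1)$. These distributions are strongly regular in the *discrete* sense also used by Yang et al., so our theorems cannot extend to that notion.

**The Family Must Be Specified by Medians.** For $c\ge2$, let $v_1=2^c$ and $v_2=\min\{u,2+1/c\}$, with $u$ uniform on $[0,4]$. Both are regular. Offering bidder 1 the price $2^c$ whenever $b_2=2+1/c$ earns at least a quarter of $\mathrm{OPT}=2^c$. Any auction earns at most $3+2^c(1/2+Q_c)$, where $Q_c=2^{-c}\,\mathbb E\,p_1(2^c,u)$. So the expected ratio of any pure-DP learner is at most $1/2+o(1)$.

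## B More Details from Preliminaries

The monotonicity of odds used below is quasi-regularity, whose closure under maxima is due to Feng and Jin (2024). Part (c) is a variant of a truncation lemma of Devanur et al. (2016).

*Proof of Lemma 2.3.* Let $q_i(z)=\Pr[v_i\ge z]$ and $o_i=q_i/(1-q_i)$. The revenue curve $R$ of bidder $i$ is concave and nonnegative, so $R(q)/(1-q)$ is nondecreasing. It is also continuous, so $R(q_i(z))=zq_i(z)$ whenever $0<q_i(z)<1$. Hence $z\,o_i(z)$ is nonincreasing.

The odds of the event $\max_iv_i\ge z$ are $o(z)=\prod_i(1+o_i(z))-1$. Expanding the product shows that $z\,o(z)$ is also nonincreasing.

(a) The odds of $Y\ge z$ are at least one at $z=s$, and below one for $z>s$. They are therefore at least $\lambda$ at $s/\lambda$, and at most $1/\lambda$ at $\lambda s$. This proves (a). It also gives
$$\sum_it\,o_i(t)\le t\,o(t)\le\mu\qquad\text{for all }t>\mu.\tag{4}$$

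(b) Clearly $\mu\ge s_{\max}$. By (a), $\Pr[\max_iv_i\ge2ks_{\max}]<1/2$, so $\mu\le2ks_{\max}$. Posting the price $\mu$ earns at least $\mu/2$.

For the upper bound on revenue, fix $t>\mu$ and $v_{-i}$. Prices below $t$ collect at most $t\,x_i$ from bidder $i$. A price $z\ge t$ collects at most $zq_i(z)\le t\,o_i(t)$ in expectation. Thus
$$\mathbb E_{v_i}p_i\le t\,\mathbb E_{v_i}x_i+t\,o_i(t).\tag{5}$$
Sum over $i$, apply (4), and let $t\downarrow\mu$.

(c) Let $h=\lambda\mu$. Modify a truthful auction so that, whenever some bid is at least $h$, the first such bidder wins. The allocation is still monotone and depends only on the capped bids. Let $E_i$ be the event that some $j\ne i$ has $v_j\ge h$.

Outside $E_i$, bidder $i$'s prices $z\ge h$ are replaced by $h$. This loses at most
$$h\,o_i(h)-h\,q_i(h)=h\,o_i(h)\,q_i(h)\le h\,o_i(h)/\lambda.$$
By (4), these losses sum to at most $\mu/\lambda$. Since $\Pr[\bigcup_iE_i]\le1/\lambda$, (4) and (5) bound the original revenue $\sum_i\mathbb E[p_i\mathbf 1_{E_i}]$ by $(t+\mu)/\lambda$. Let $t\downarrow\mu$. ∎

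## C More Details for a Known Scale

We prove Lemma 3.2. The algorithm combines dominated empirical distributions (Roughgarden and Schrijvers, 2016; Guo et al., 2019) with tree aggregation (Dwork et al., 2010). To control sensitivity it keeps only the top bids of each profile, in the spirit of Hu et al. (2021).

Set
$$G=\{\epsilon(1+\epsilon)^j:j\ge0\}\cap[0,1/\epsilon],\quad m=\lceil4\epsilon^{-1}\ln(1/\epsilon)\rceil,\quad B=2^9m,\quad d=\lceil\lg|G|\rceil+1.$$
Order the pairs $(g,i)\in G\times[k]$ by decreasing $g$, and then by increasing $i$.

**Algorithm 2** UNIT

1. In each profile, round the values down to $G\cup\{0\}$. Keep the first $m$ nonzero values in this order, and zero the rest. If the kept values sum to more than $B$, zero them too. Call the result $w$.
2. For each bidder $i$ and each dyadic block $I$ of consecutive grid points, release $(\min I)\cdot|\{\text{samples with }w_i\in I\}|$ plus Laplace noise of scale $2dB/\epsilon_p$.
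3. Write $G\cap[g,\infty)$ as a disjoint union of at most $d$ blocks. Add the corresponding noisy frequencies to obtain an estimate $\pi_i'(g)$ of $\pi_i(g):=\Pr[w_i\ge g]$.
4. Let $\widetilde{\mathbf D}$ be the product distribution on $G\cup\{0\}$ whose tails are the following numbers, clipped to $[0,1]$:
$$\widetilde q_i(g)=\max_{g'\ge g}\frac{\pi_i'(g')-2\epsilon/(kg')}{1+\epsilon}.$$
5. Return $M_{\widetilde{\mathbf D}}$, with any zero threshold raised to $\epsilon$.

Raising a zero threshold preserves feasibility and cannot lower revenue. All steps take polynomial time.

**Privacy Guarantee.** Each grid point lies in at most $d$ blocks. So one profile contributes at most $d\sum_iw_i\le dB$ in $\ell_1$ norm to the statistics in step 2. The Laplace mechanism gives $\epsilon_p$-DP.

**Estimation Error.** Every block used for $g$ has $\min I\ge g$. Hence, with probability $1-\delta$, the noise in every $\pi_i'(g)$ is at most
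$$\frac{2d^2B\ln(4k|G|/\delta)}{\epsilon_pn_3\,g}.$$
By Bernstein's inequality, with probability $1-\delta$ every sampling error is at most $\epsilon\pi_i(g)+2\ln(2k|G|/\delta)/(\epsilon n_3)$. Since $g\le1/\epsilon$, some $n_3=\widetilde O(n_0)$ ensures $|\pi_i'(g)-\pi_i(g)|\le\epsilon\pi_i(g)+2\epsilon/(kg)$. Therefore
$$(1-2\epsilon)\pi_i(g)-\frac{4\epsilon}{kg}\ \le\ \widetilde q_i(g)\ \le\ \pi_i(g).\tag{6}$$

Let $\mathbf D^G$ be the rounded distribution. By (6), $\mathbf D^G\succeq\widetilde{\mathbf D}$. The output depends only on rounded bids, so by Lemma 2.2 it earns at least $\mathrm{OPT}(\widetilde{\mathbf D})$. Since $\mathrm{OPT}(\mathbf D)=\Theta(1)$, it remains to show that $\mathrm{OPT}(\widetilde{\mathbf D})\ge\mathrm{OPT}(\mathbf D)-O(\epsilon)$.

**Loss from Rounding.** Capping at $1/\epsilon$ costs $O(\epsilon)$ by Lemma 2.3(c). A capped value $z$ rounds to at least $(\max\{z,\epsilon\}-\epsilon)/(1+\epsilon)$. Lowering all values and prices by $\epsilon$ costs at most $\epsilon$. So Lemma 2.2 gives $\mathrm{OPT}(\mathbf D^G)\ge\mathrm{OPT}(\mathbf D)-O(\epsilon)$.

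**Loss from Discarding Low Bids.** Let the mass of $(g,i)$ be the probability that $v_i$ rounds to $g$. Let $P$ be the longest initial segment of pairs with total mass at most $m/2$. Obtain $\mathbf D^P$ from $\mathbf D^G$ by zeroing the values outside $P$. We claim that
$$\mathrm{OPT}(\mathbf D^P)\ge(1-\epsilon)\,\mathrm{OPT}(\mathbf D^G).\tag{7}$$

This is trivial if $P$ contains every pair. Otherwise $P$ has mass above $m/2-1$. Let $g^*$ be its smallest value, and consider the following auction for $\mathbf D^P$.

- Make each bidder a *backup* independently with probability $\epsilon$.
- Simulate a profile $\widetilde v$. A backup receives a fresh draw from $D_i^G$. Any other bidder keeps her report if it is positive. If it is zero, she receives a draw from $D_i^G$ conditioned on lying outside $P$.
- Run $M_{\mathbf D^G}$ on $\widetilde v$. If its winner is a non-backup with a positive report, she gets the item. Otherwise, offer the item to the backups in order at price $g^*$.

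This allocation is monotone, and the threshold of a non-backup winner is at least her price in the simulation. The profile $\widetilde v$ has law $\mathbf D^G$ and is independent of the set of backups and their values.

Condition on $\widetilde v$, and suppose it has a winner with price $z$. If her simulated value is in $P$, then with probability $1-\epsilon$ she is not a backup and pays at least $z$. Otherwise $z\le g^*$, and some backup buys with probability at least $1-e^{-\epsilon(m/2-1)}\ge1-\epsilon$. This proves (7).

**Loss from Estimation.** Condition on $v_i$ rounding to a pair in $P$. Step 1 can zero it in two ways.

First, at least $m$ other bidders may fall in $P$. By a Chernoff bound, this has probability at most $e^{-m/6}\le\epsilon$.

Second, the kept values may sum to more than $B$. Their sum is at most $1/\epsilon+2^8m+X$, where
$$X=\sum_{j\ne i}\big(\min\{v_j,1/\epsilon\}-2^8\big)^+.$$
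By (4), $\mathbb EX\le\int_{2^8}^{1/\epsilon}(\mu/t)\,dt\le2^7\ln(1/\epsilon)$. By Markov's inequality, the sum exceeds $B$ with probability at most $\epsilon$.

Writing $q_i^P$ for the tails of $\mathbf D^P$, we obtain $\pi_i\ge(1-2\epsilon)q_i^P$. With (6), this gives
$$\widetilde q_i(g)\ge(1-4\epsilon)q_i^P(g)-4\epsilon/(kg).\tag{8}$$

For a product distribution with finite support and tails $q_i$, let $\phi_i$ be the positive part of bidder $i$'s ironed virtual value. Myerson's theorem gives $\mathrm{OPT}=\mathbb E\max_i\phi_i$. Applied to one bidder and a seller with cost $t\ge0$, it gives
$$\mathbb E(\phi_i-t)^+=\max_g\,(g-t)^+q_i(g).$$

Let $\xi_i$ be $\phi_i^P$, replaced by zero independently with probability $4\epsilon$. Then $\mathbb E\max_i\xi_i\ge(1-4\epsilon)\mathrm{OPT}(\mathbf D^P)$. By (8), for all $t\ge0$,
$$\mathbb E(\widetilde\phi_i-t)^+\ge\mathbb E(\xi_i-t)^+-4\epsilon/k.$$
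Replace $\xi_i$ by $\widetilde\phi_i$ one bidder at a time, taking $t$ to be the maximum of the other variables. Each replacement lowers the expected maximum by at most $4\epsilon/k$. Hence
$$\mathrm{OPT}(\widetilde{\mathbf D})\ge(1-4\epsilon)\mathrm{OPT}(\mathbf D^P)-4\epsilon\ge\mathrm{OPT}(\mathbf D)-O(\epsilon).\qquad∎$$

## D More Details for the Lower Bound

We prove Lemma 5.2 by adapting the construction of Guo et al. (2019) and applying the private Assouad method (Acharya et al., 2021).

**Instances.** Let $h=1/(120\epsilon)\ge8$. If $k=2$, one bidder has constant value $1$. If $k\ge3$, two bidders do. The remaining $k'\ge k/3$ bidders are *hard*. Each hard bidder has a type $\theta_i\in\{0,1\}$ and values in $[1/k,h]$:

- Type 0 has tail $1/(kz)$ on $[1/k,h]$.
- Type 1 has the same tail up to $h/2$, and tail $(1-4/h)/(k(z-2))$ on $[h/2,h]$.

The virtual value is $0$ below $h/2$, is $2\theta_i$ on $(h/2,h)$, and is $h$ at the atom $h$. So both types are regular, with median $2/k$. Every instance $\mathbf D_\theta$ lies in $\mathcal F(S_1)$. Each hard bidder has expected virtual value $1/k$, so $\mathrm{OPT}(\mathbf D_\theta)\le2$.

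**Indistinguishability.** The two types differ only on $[h/2,h]$, which has mass $2/(kh)$. There, the likelihood ratio of type 1 to type 0 lies in $[1-4/h,1+8/h]$. So their total variation distance is at most $8/(kh^2)$, and their KL divergence is at most $128/(kh^3)$.

Flip one $\theta_i$, and let $\Delta$ be the total variation distance between the learner's two output laws. Pinsker's inequality gives $\Delta\le\sqrt{64n/(kh^3)}$. We can also couple the datasets so that they differ in at most $8n/(kh^2)$ profiles in expectation. Each differing profile moves the output law by at most $\epsilon_p$, so $\Delta\le8n\epsilon_p/(kh^2)$. Therefore $\Delta\le1/5$ whenever
$$n\le\max\{kh^3/1600,\ kh^2/(40\epsilon_p)\}.\tag{9}$$

**Revenue Loss.** Let $A_i$ be the event that $v_i\in(h/2,h)$ and all other hard bidders are below $h/2$. These events are disjoint. Under $\mathbf D_0$ each has probability at least $1/(2kh)$, and on each of them $\mathbf D_\theta\ge\frac12\mathbf D_0$ as measures.

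Revenue is at most expected virtual surplus, and $\mathrm{OPT}$ is the expected maximum virtual value. On $A_i$, the best competing virtual value is $1$, so the virtual surplus falls short of the maximum by at least $|x_i-\theta_i|$. Define $y_i=\mathbb E_{\mathbf D_0}[x_i\mid A_i]$, which depends only on the auction. Then
$$\mathrm{OPT}(\mathbf D_\theta)-\mathrm{Rev}(M,\mathbf D_\theta)\ge\frac1{4kh}\sum_i|y_i-\theta_i|.$$

Draw $\theta$ uniformly and assume (9). Then $\mathbb E|y_i-\theta_i|\ge(1-1/5)/2=2/5$ for each hard bidder. The average of these $k'$ errors lies in $[0,1]$, so it exceeds $1/5$ with probability at least $1/4>\delta$. In that case the loss exceeds
$$\frac{k'}{20kh}\ge\frac1{60h}=2\epsilon\ge\epsilon\,\mathrm{OPT}(\mathbf D_\theta).$$
So the learner fails on some $\mathbf D_\theta$, and $n^*(S_1)=\Omega(n_0)$. ∎
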